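# Limits of Constraint Reductions for Splitting Conditional Belief Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The c-representations of a conditional belief base are the solutions of a constraint system, which conditional constraint splittings allow us to solve on subbases. Which splittings become visible depends on the solution-preserving reduction applied beforehand. In this article, we determine how far such reductions can be improved. We consider strongly consistent bases of $n$ conditionals, none of them self-fulfilling, and subbases closed under dependency. Suppose that the constraint system is written out in full. Splittings into singletons are always found by three known rules. Splittings into subbases of size two can be found in polynomial time, but for even $n\ge4$, a rewriting step may have to combine $n-2$ constraints before any splitting appears. At size three, it is coNP-hard to distinguish bases that split into disjoint subbases of this size from bases that admit no splitting into proper subbases, under any reduction or at the level of solutions. If the base is given by formulas, the corresponding gap is $\Pi_2^p$-hard already for singletons.

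## 1 Introduction

Reasoning from conditionals "if $A$, then usually $B$" is expensive, and splitting techniques reduce the cost by confining computations to parts of a belief base [6, 9]. For c-representations [7], one can split the constraint system that specifies them [1, 16]. Spiegel, Beierle, Kern-Isberner and Hahn [13] recently allowed the subbases of such a splitting to overlap. They related their fully localized conditional constraint splittings to safe covers [15] and to splittings of the solution set.

These constraint splittings are relative to a *solution-preserving constraint reduction* (spcr), which removes spurious dependencies between conditionals. The reductions studied in [13] are the identity and two reductions built from six rewriting rules R1–R6. Stronger reductions expose more splittings. It is therefore natural to look for further rules, or for an efficient algorithm, that would expose all of them, or at least expose some splitting whenever a very good one exists.

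We show that this is possible for subbases of size at most two and, unless P = NP, no further. The *optimal width* of a base is the least $w$ such that some spcr yields a safe cover by subbases of size at most $w$. For strongly consistent bases without self-fulfilling conditionals, our contributions are as follows.

- Optimal width one is always attained by R1, R2 and R4. Recognizing it from the formulas of the base is $\Pi_2^p$-complete (Propositions 3 and 4).
- For each even $n\ge4$, there is a base of $n$ conditionals and optimal width two on which no sound rules with fewer than $n-2$ premises expose any splitting. This bound is unconditional (Proposition 5).
- Given the constraint system in full, a polynomial-time spcr attains the optimal width whenever it is at most two (Proposition 8).
- For the same input format, it is coNP-hard to distinguish optimal width at most three from optimal width $n$. In the second case, the solution set does not split either, and every reduction leaves almost all conditionals pairwise connected by dependency edges (Proposition 9).

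Section 2 fixes notation, and Section 3 introduces width and two tools for constructions. Sections 4 to 6 treat subbases of size one, two and three. Section 7 discusses related work, and Section 8 concludes.

## 2 Formal Basics

A propositional world *verifies* a conditional $(B|A)$ if it satisfies $A\wedge B$, and *falsifies* it if it satisfies $A\wedge\neg B$. A *belief base* $\Delta$ is a finite set of conditionals, and we put $n=|\Delta|$. It is *strongly consistent* if the worlds can be given finite ranks such that each conditional has a verifying world ranked strictly below all its falsifying worlds.

Throughout, bases are strongly consistent and contain no *self-fulfilling* conditional, that is, none that cannot be falsified. Such a conditional would neither be constrained nor affect any other constraint.

A c-representation assigns an *impact* $\eta_\delta\in\mathbb N=\{0,1,\dots\}$ to every $\delta\in\Delta$ and ranks a world by the total impact of the conditionals it falsifies. For $S\subseteq\Delta$ and a nonempty family $\mathcal X$ of such sets, write
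$$\eta(S)=\sum_{\gamma\in S}\eta_\gamma,\qquad \mu_{\mathcal X}(\eta)=\min_{S\in\mathcal X}\eta(S).$$
With a world, associate the set of conditionals other than $\delta$ that it falsifies. Let $\mathcal V_\delta$ be the family of these sets over the worlds verifying $\delta$, and $\mathcal F_\delta$ the family over the worlds falsifying $\delta$. Both are nonempty. The system $\mathit{CSP}(\Delta)$ consists of the constraints
$$C_\delta:\quad \eta_\delta>\mu_{\mathcal V_\delta}(\eta)-\mu_{\mathcal F_\delta}(\eta)\qquad(\delta\in\Delta).\tag{1}$$
Its solution set $\mathit{Sol}(\Delta)\subseteq\mathbb N^\Delta$ specifies the c-representations, and strong consistency is equivalent to $\mathit{Sol}(\Delta)\neq\emptyset$ [2, 7]. The families of a subbase arise by intersecting all members with that subbase. The system is *written out* if all its families are listed. In examples, the name of a conditional also denotes its impact.

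We also use the set $\mathit{Sol}_{\mathbb R}(\Delta)$ of nonnegative real solutions. The truth of constraints of the form (1) depends only on the signs of finitely many linear forms with integer coefficients. Any sign pattern attained by a nonnegative real vector is attained by a nonnegative rational vector and hence, after scaling, by an integer one. Thus two systems have the same integer solutions iff they have the same real solutions.

## 3 Constraint Reductions and Width

A *system* over $\Delta$ assigns to each $\delta$ a pair of nonempty families of subsets of $\Delta\setminus\{\delta\}$, read as a constraint of the form (1).

**Definition 1 (reduction, after [13, 16]).** A pair $(\mathcal V',\mathcal F')$ *reduces* $(\mathcal V,\mathcal F)$ if each member of $\mathcal V'$ is a subset of a member of $\mathcal V$, and likewise for $\mathcal F'$ and $\mathcal F$. It does so *strictly* if, in addition, each member of $\mathcal V$ contains a member of $\mathcal V'$, and likewise for $\mathcal F$. A *(strict) reduction* of $\mathit{CSP}(\Delta)$ is a system with solution set $\mathit{Sol}(\Delta)$ whose pairs (strictly) reduce the original ones. An *spcr* maps every $\mathit{CSP}(\Delta)$ to a reduction of it.

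The rules listed in [13], which go back to [1, 3], are the following.

- R1 and R2 delete a non-minimal member of $\mathcal V$ and of $\mathcal F$, respectively.
- R3 cancels a conditional common to all members of both families.
- R4 replaces $(\mathcal V,\mathcal V)$ by $(\{\emptyset\},\{\emptyset\})$.
- R5 replaces $(\{S_i\,\dot\cup\,T\}_i,\{S_i\,\dot\cup\,T'\}_i)$ by $(\{T\},\{T'\})$.
- R6 applies when $\gamma$ and $\delta$ have the pairs $(\mathcal D\,\dot\cup\,\{\{\delta\}\},\{\emptyset\})$ and $(\mathcal D\,\dot\cup\,\{\{\gamma\}\},\{\emptyset\})$. It replaces both by $(\mathcal D,\{\emptyset\})$.

The definition of an spcr in [13] asks for strictness, although R6 need not be strict. Our results hold under either convention. The lower bounds exclude all reductions, the good reductions in our constructions are strict, and the algorithm can be run for either class.

**Definition 2 (width).** The *scope* of $\delta$ in a system is the set of conditionals occurring in its two families. The *dependency graph* has an edge from $\delta$ to each element of its scope. A *safe cover* [15] is a cover of $\Delta$ by subbases that no edge leaves. The *width* of the system is the least $w$ for which there is a safe cover by subbases of size at most $w$. The *optimal width* $w^*(\Delta)$ is the least width of a reduction of $\mathit{CSP}(\Delta)$.

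Equivalently, the width is the largest number of conditionals reachable from a single conditional, counting that conditional itself. A cover is *proper* if $\Delta$ is not among its members. So a proper safe cover exists iff the width is less than $n$.

By definition, the subbases of a fully localized conditional constraint splitting form a safe cover; see [13, Section 7] for the converse passage. Lower bounds on width therefore apply to these splittings. A safe cover that is a partition is a *constraint splitting* [1].

**Definition 3 (c-solution cover).** A cover $\{\Delta_1,\dots,\Delta_k\}$ of $\Delta$ is a *c-solution cover* if
$$\mathit{Sol}(\Delta)=\{\eta\mid \eta|_{\Delta_i}\in \mathit{Sol}(\Delta_i)\text{ for all }i\}.$$

For $k=2$, this is a safe conditional c-solution splitting in the sense of [13].

To construct bases, we prescribe the behaviour of their worlds. A *pattern* $(A;B)$ is a pair of disjoint sets of names, to be verified and falsified, respectively.

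**Lemma 1.** *Consider a list of $N$ patterns in which every name is verified somewhere and falsified somewhere, and no two names behave identically. In polynomial time, one can construct a set of conditionals over $\lceil\log_2N\rceil$ atoms with*
$$\mathcal V_\delta=\{B\mid (A;B)\text{ is listed},\ \delta\in A\},\qquad \mathcal F_\delta=\{B\setminus\{\delta\}\mid (A;B)\text{ is listed},\ \delta\in B\}.$$

*Proof.* Map the worlds onto the patterns. The antecedent of $\delta$ is the disjunction of the worlds whose pattern has $\delta\in A\cup B$. The consequent is the disjunction of those with $\delta\in A$. ∎

In each application, the resulting system visibly has a solution, so the base is strongly consistent. Our first example shows that c-solution covers need separate attention in lower bounds.

**Example 1.** Let $X=\{x_1,\dots,x_m\}$ with $m\geq2$. Take the patterns $(X;\emptyset)$ and $(\{t\};X)$ and, for each $i$, the patterns $(\emptyset;\{x_i\})$ and $(\emptyset;(X\setminus\{x_i\})\cup\{t\})$. The constraints say $x_i>0$ and $t>\max_i x_i$. The subbase $\{t,x_i\}$ has the constraints $t>x_i>0$, so these pairs form a c-solution cover.

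In every reduction, however, the constraints of the $x_i$ hold for all positive vectors, because $\mathcal V_{x_i}=\{\emptyset\}$. The vector with $t=2$ and all other entries $1$ is a solution, and it ceases to be one when any $x_i$ is raised to $2$. Hence $t$ keeps all of $X$ in its scope, and $w^*(\Delta)=n$.

The following certificate rules out both kinds of splitting.

**Definition 4 (critical vector).** A vector $\eta\in\mathbb N^\Delta\setminus \mathit{Sol}(\Delta)$ is *critical* if, for every $\gamma\in\Delta$, it can be turned into a solution by changing $\eta_\gamma$ alone.

**Lemma 2.** *If $\Delta$ has a critical vector, then $w^*(\Delta)=n$ and $\Delta$ has no proper c-solution cover.*

*Proof.* Suppose that $\mathit{Sol}(\Delta)$ is described by a conjunction of conditions. The critical vector violates one of them. If this condition did not involve some $\eta_\gamma$, the solution obtained by changing $\eta_\gamma$ would violate it too. So it involves all variables. Apply this to the constraints of a reduction, and to the conditions $\eta|_{\Delta_i}\in \mathit{Sol}(\Delta_i)$ of a c-solution cover. ∎

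## 4 Subbases of Size One

For splittings into singletons, the known rules cannot be improved.

**Proposition 3.** *We have $w^*(\Delta)=1$ iff, for every $\delta$, the families $\mathcal V_\delta$ and $\mathcal F_\delta$ have the same inclusion-minimal members. In this case, R1, R2 and R4 yield a reduction of width one.*

*Proof.* If the minimal members agree, R1 and R2 make the two families equal, and R4 applies.

Conversely, a system of width one consists of the constraints $\eta_\delta>0$. So $\mathit{Sol}_{\mathbb R}(\Delta)$ is the set of positive vectors. The function $f_\delta=\mu_{\mathcal V_\delta}-\mu_{\mathcal F_\delta}$ is continuous and independent of $\eta_\delta$. Letting $\eta_\delta$ tend to $0$ shows that $f_\delta\le0$ on all nonnegative vectors.

If $f_\delta(\eta)<0$ for a positive $\eta$, replacing $\eta_\delta$ by $0$ would preserve all constraints, which is impossible. Hence $f_\delta=0$ on positive vectors, and by continuity on all nonnegative ones. Evaluating at the indicator vector of $\Delta\setminus S$ shows that $S$ contains a member of $\mathcal V_\delta$ iff it contains a member of $\mathcal F_\delta$. As $S$ is arbitrary, the minimal members agree. ∎

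The families can be exponentially larger than the base, and the test becomes hard when only the base is given.

**Proposition 4.** *For $\Delta$ given by formulas, deciding whether $w^*(\Delta)=1$ is $\Pi_2^p$-complete. It remains hard under the promise that either $w^*(\Delta)=1$ or $\Delta$ has a critical vector.*

*Proof.* The criterion of Proposition 3 says that every member of either family contains a member of the other. This is a $\forall\exists$ statement about worlds, which gives membership.

For hardness, we reduce from the truth of $\forall x_1\dots x_m\,\exists Y\,\varphi$ with $m\geq1$, which is $\Pi_2^p$-complete [14]. Add copies $x_j'$, and put
$$U=\{x_1,x_1',\dots,x_m,x_m'\},\qquad \chi=\varphi\vee\bigvee_j(x_j\not\leftrightarrow x_j').$$
Using new atoms $s$, $e$ and $r_\ell$, let $\Delta$ consist of
$$\delta_\ell=(\neg\ell\mid s\vee r_\ell)\ \text{ for each literal }\ell\text{ over }U,\qquad t=(e\mid s\wedge(\neg e\vee\chi)).$$
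Worlds in which $s$ is false and only $r_\ell$ is true among the $r$-atoms show that $\emptyset$ belongs to both families of $\delta_\ell$. Its constraint is therefore $\delta_\ell>0$.

For an assignment $\alpha$ of $U$, let $S_\alpha=\{\delta_\ell\mid\alpha\models\ell\}$. Then $\mathcal F_t$ consists of all $S_\alpha$, and $\mathcal V_t$ of those for which $\alpha$ extends to a model of $\chi$. The base is strongly consistent, since $t$ can be chosen large. If the quantified formula is true, then $\mathcal V_t=\mathcal F_t$ and $w^*(\Delta)=1$.

Otherwise, choose $\alpha$ with $S_\alpha\notin\mathcal V_t$. It agrees on $x_j$ and $x_j'$ for each $j$. Consequently, $S_\beta\in\mathcal V_t$ whenever $\beta$ differs from $\alpha$ in exactly one atom. Give impact $2$ to the members of $S_\alpha$, impact $3$ to the other $\delta_\ell$, and impact $1$ to $t$. Then $\mu_{\mathcal F_t}=4m$ and $\mu_{\mathcal V_t}=4m+1$, so $C_t$ fails.

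Raising $t$ gives a solution. Changing a single impact $\delta_\ell$ from $2$ to $3$, or from $3$ to $2$, also gives one: the assignment obtained by flipping the atom of $\ell$ then attains both minima. So the vector is critical. ∎

## 5 Subbases of Size Two

We first show that no system of rules with boundedly many premises finds all splittings of width two. We then give an algorithm that does.

### 5.1 Rules with Few Premises

**Definition 5 (sound step).** A *sound step with premises* $K\subseteq\Delta$ replaces the pair of each $\delta\in K$ by a pair reducing it, in such a way that the conjunction of these $|K|$ constraints keeps its solutions in $\mathbb N^\Delta$.

Applications of R1–R5 are sound steps with one premise, and applications of R6 have two. The definition places no limit on the number of rules or on the cost of checking their side conditions. Any reduction can be reached in one step with $n$ premises, so the following bound is optimal up to an additive constant of two.

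**Proposition 5.** *For every even $n\ge4$, there is a base $\Delta$ of $n$ conditionals with these properties.*

1. *One sound step with $n-2$ premises, followed by applications of R2, yields a strict reduction of width two. This reduction also has a constraint splitting into two halves.*
2. *Every system obtained from $\mathit{CSP}(\Delta)$ by sound steps with at most $n-3$ premises each has width $n$.*

*Proof.* Let $q=n-2$. We use conditionals $a_0,a_1$ and $y_0,\dots,y_{q-1}$. Indices of $a$ are read modulo $2$ and indices of $y$ modulo $q$. Take the patterns
$$(\{a_0,a_1\};\emptyset),\quad(\emptyset;\{a_0\}),\quad(\emptyset;\{a_1\}),\quad(\{y_0,\dots,y_{q-1}\};\{a_0,a_1\}),$$
together with $(\{y_{i-1}\};\{y_i,a_{i+1}\})$ for every $i$. Then $\mathcal V_{a_i}=\{\emptyset\}$ and $\emptyset\in\mathcal F_{a_i}$, so the constraint of $a_i$ says $a_i>0$. Moreover,
$$\mathcal V_{y_i}=\{\{a_i,a_{i+1}\},\{a_i,y_{i+1}\}\},\qquad\mathcal F_{y_i}=\{\{a_{i+1}\}\}.\tag{2}$$
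With $d_i=y_i-a_i$, the constraint of $y_i$ reads
$$d_i>\min(0,d_{i+1}).\tag{3}$$

(1) If all constraints (3) hold, then a smallest $d_i$ must be positive. Their conjunction is thus equivalent to $y_i>a_i$ for all $i$. One sound step replaces each pair (2) by $(\{\{a_i\}\},\{\emptyset\})$, which reduces it strictly. After R2 has been applied to the constraints of $a_0$ and $a_1$, the only edges are $y_i\to a_i$.

(2) As long as the pairs (2) are intact, every conditional is reachable from $y_0$. It therefore suffices to show that a step with at most $q-1$ premises leaves them intact. Earlier steps may have changed the constraints of $a_0$ and $a_1$. Their verification families remain $\{\emptyset\}$, however, so they always hold when $a_0,a_1>0$.

Let $y_i$ be a premise, and let $(\mathcal V',\mathcal F')$ be its new pair. Some $y_{i+h}$ with $1\le h<q$ is not a premise. For $e\in\{-1,1\}$, define a vector by $a_i=n$, $a_{i+1}=3n$ and
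$$d_i=1+\min(0,e),\qquad d_{i+1+r}=e-r\quad(0\le r<h),\qquad d_l=1\ \text{ for all other } l.$$
Its entries are positive, and it satisfies (3) at every index other than $i+h$. So it satisfies the premises, both before and after the step.

Lowering $y_i$ by one violates the old constraint of $y_i$, and therefore violates one of the new constraints. This cannot be the constraint of $a_0$ or $a_1$. Nor can it be that of another $y_l$, since $y_i$ does not occur in $\mathcal F_{y_l}$. Thus the new constraint of $y_i$ holds at our vector and fails after the lowering. By integrality,
$$\mu_{\mathcal V'}-\mu_{\mathcal F'}=y_i-1=n+\min(0,e).\tag{4}$$

For $e=-1$, we have $y_{i+1}=3n-1$. The possible values of $\mu_{\mathcal V'}$ are $0,\ n,\ 3n-1,\ 3n,\ 4n-1$ and $4n$, and those of $\mu_{\mathcal F'}$ are $0$ and $3n$. Equation (4) forces $\mu_{\mathcal V'}=4n-1$ and $\mu_{\mathcal F'}=3n$. Hence $\mathcal F'=\mathcal F_{y_i}$ and $\{a_i,y_{i+1}\}\in\mathcal V'\subseteq\mathcal V_{y_i}$.

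For $e=1$, we have $y_{i+1}=3n+1$, and (4) gives $\mu_{\mathcal V'}=4n$. Thus $\{a_i,a_{i+1}\}\in\mathcal V'$ as well, and the pair is unchanged. ∎

### 5.2 A Polynomial-Time Reduction

The algorithm constructs a candidate system and then verifies it. The verification rests on the following lemma.

**Lemma 6.** *The set $\mathit{Sol}_{\mathbb R}(\Delta)$ is connected. A solution with pairwise distinct positive entries can be computed in polynomial time from the written-out system.*

*Proof.* Call a linear order $\pi$ of $\Delta$ *admissible* if every $\delta$ has a member of $\mathcal V_\delta$ consisting of predecessors of $\delta$. Let $K_\pi$ be the convex set of vectors in which each entry exceeds the sum of the preceding entries. For admissible $\pi$, we have $K_\pi\subseteq \mathit{Sol}_{\mathbb R}(\Delta)$.

Let $\eta$ be a real solution, and choose $S_\delta\in\mathcal V_\delta$ of least impact for each $\delta$. If $\gamma\in S_\delta$, then $S_\delta\setminus\{\gamma\}\in\mathcal F_\gamma$, so $C_\gamma$ gives $\eta(S_\gamma)<\eta(S_\delta)$. Sorting by $\eta(S_\delta)$ therefore yields an admissible order $\pi$. The linear inequalities
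$$\xi(S_\delta)<\xi_\delta+\xi(T)\qquad(\delta\in\Delta,\ T\in\mathcal F_\delta)$$
hold for $\xi=\eta$ and for all $\xi\in K_\pi$. So a segment of solutions joins $\eta$ to $K_\pi$.

Next, suppose that two admissible orders differ by swapping adjacent elements $\gamma,\delta$ after a common prefix $A$. Both $\mathcal V_\gamma$ and $\mathcal V_\delta$ then have a member inside $A$. Consider the vectors with $\xi_\gamma,\xi_\delta>\xi(A)$ in which every other entry exceeds the sum of its predecessors. They form a convex set of solutions that contains $K_\pi$ for both orders.

Any two admissible orders are linked by such swaps. At the first position where they differ, take the element of the second order and move it forward to that position in the first order. Each intermediate order is admissible, and the common prefix grows. This proves connectedness.

Finally, an admissible order exists because a solution exists. It can be found greedily: after any prefix, the first unused element of an admissible order can be appended. Assign the impacts $1,2,4,\dots$ along this order. ∎

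Call a system *simple* if it has width at most two and each constraint has one of the following types.

| Type | Pair | Constraint |
|---|---|---|
| positive | $(\{\emptyset\},\{\emptyset\})$ | $\eta_\delta>0$ |
| upper | $(\{\{\gamma\}\},\{\emptyset\})$ | $\eta_\delta-\eta_\gamma>0$ |
| soft | $(\{\emptyset\},\{\{\gamma\}\})$ | $\eta_\delta+\eta_\gamma>0$ |

In the last two cases, $\gamma$ is the *target* of $\delta$. The rules R1, R2 and R4 turn every system of width at most two into a simple one, and they preserve strictness. The bound on the width implies:

$(*)$ If $\beta$ has target $\delta$ and $\delta$ has target $\gamma$, then $\beta=\gamma$.

**Lemma 7.** *Given the written-out system $\mathit{CSP}(\Delta)$ and a simple system, one can decide in polynomial time whether they have the same solutions.*

*Proof.* Write the simple constraints as $\ell_\delta(\eta)>0$, and let $P$ be their convex set of nonnegative real solutions. All tests below are feasibility problems for homogeneous linear inequalities. They can be solved in polynomial time [12] after replacing "$>0$" by "$\ge1$".

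First check that $P\neq\emptyset$ and $P\subseteq \mathit{Sol}_{\mathbb R}(\Delta)$. The inclusion fails iff, for some $\delta$ and $T\in\mathcal F_\delta$, a point of $P$ satisfies $\eta_\delta+\eta(T)\le\eta(S)$ for all $S\in\mathcal V_\delta$.

Assume that both checks succeed. The closure of $P$ is
$$Q=\{\eta\geq 0\mid\ell_\delta(\eta)\ge0\text{ for all }\delta\}.$$
Put $Q_\delta=\{\eta\in Q\mid\ell_\delta(\eta)=0\}$. If no $Q_\delta$ contains a solution of $\mathit{CSP}(\Delta)$, then $P$ is both open and closed in $\mathit{Sol}_{\mathbb R}(\Delta)$, and the two sets are equal by Lemma 6. If some $Q_\delta$ contains a solution, they differ.

Fix $\delta$, and let $I$ consist of $\delta$ and its target, if it has one. We claim that $Q_\delta$ contains a solution iff some point of $Q_\delta$ satisfies $C_\gamma$ for all $\gamma\in I$. Only the "if" direction needs proof.

For $\gamma\notin I$, the function $g_\gamma=\eta_\gamma+\mu_{\mathcal F_\gamma}-\mu_{\mathcal V_\gamma}$ is nonnegative on $Q$ by continuity. Its zeros lie on finitely many hyperplanes $\eta_\gamma+\eta(T)-\eta(S)=0$, each with coefficient $1$ at $\eta_\gamma$. Let $A_\gamma$ be the set of upper conditionals with target $\gamma$. By $(*)$, it is disjoint from $I$. None of its members is the target of an upper conditional, by $(*)$ and $P\ne\emptyset$. The indicator vectors of $A_\gamma$ and of $A_\gamma\cup\{\gamma\}$ therefore both lie in $Q_\delta$. They differ only at $\gamma$, so none of the hyperplanes contains $Q_\delta$.

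Since $Q_\delta$ is convex, the points outside all these hyperplanes, for all $\gamma\notin I$, are dense in it. Such a point satisfies every $C_\gamma$ with $\gamma\notin I$. The remaining constraints are open conditions, so the claim follows.

To apply the claim, try every choice of $S_\gamma\in\mathcal V_\gamma$ for $\gamma\in I$. Test whether a point of $Q_\delta$ satisfies $\eta(S_\gamma)<\eta_\gamma+\eta(T)$ for all $\gamma\in I$ and $T\in\mathcal F_\gamma$. As $|I|\le2$, there are polynomially many tests. ∎

**Proposition 8.** *There is an spcr, computable in polynomial time from the written-out system, whose output has width $w^*(\Delta)$ whenever $w^*(\Delta)\le2$. The same holds when all reductions are required to be strict.*

*Proof.* Suppose that a simple reduction $R$ exists. Compute a solution $\xi$ as in Lemma 6. We recover a candidate by testing modifications of $\xi$ against $\mathit{CSP}(\Delta)$, which has the same solutions as $R$.

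Lowering $\xi_\delta$ alone cannot violate any constraint of $R$ other than that of $\delta$. Thus $\delta$ is soft iff lowering its entry to $0$ leaves a solution. If $\delta$ is not soft, take the largest value in
$$\{0\}\cup\{\xi_\gamma\mid\xi_\gamma<\xi_\delta\}$$
at which its entry gives a non-solution. If this value is $0$, then $\delta$ is positive. If it is $\xi_\gamma$, then $\delta$ is upper with target $\gamma$.

It remains to choose targets for the soft conditionals. By $(*)$, the target of a soft $\delta$ is either positive or has target $\delta$. We distinguish three cases.

- If an upper $\beta$ has target $\delta$, then $\delta$ has target $\beta$.
- If $\beta\neq\delta$ is soft and setting both $\xi_\beta$ and $\xi_\delta$ to $0$ gives a non-solution, then $\beta$ and $\delta$ are each other's targets. This test detects all mutual soft targets.
- Otherwise the target of $\delta$ is positive, the constraint of $\delta$ is redundant, and no conditional has target $\delta$. Choose any positive $\gamma$ for which $(\{\emptyset\},\{\{\gamma\}\})$ (strictly) reduces the original pair of $\delta$. One exists, and the choice affects neither the solutions nor the width.

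The resulting candidate is a simple reduction of the same width as $R$.

On an arbitrary input, run this procedure. Check that it produces a simple system whose pairs (strictly) reduce the original ones, and apply Lemma 7. Return the candidate if all checks succeed, and the input otherwise. ∎

## 6 Subbases of Size Three

With three conditionals, a subbase can express the non-convex condition $z>\min(u,v)$. This is enough to encode a truth value, and it leads to the largest possible gap.

**Proposition 9.** *Fix $\varepsilon>0$. From a 3-CNF formula $\varphi$, one can construct in polynomial time a strongly consistent base $\Delta$ of $n$ conditionals over $O(\log n)$ atoms, together with its written-out system, such that the following holds.*

1. *If $\varphi$ is unsatisfiable, then $\Delta$ has a partition into subbases of size at most three that is both a c-solution cover and a constraint splitting for a strict reduction. It also has a proper c-solution cover with two members.*
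2. *If $\varphi$ is satisfiable, then $w^*(\Delta)=n$ and $\Delta$ has no proper c-solution cover. Moreover, in the dependency graph of every reduction, there are at least $n-n^\varepsilon$ conditionals any two of which are joined by an edge.*

*Proof.* Let $p_1,\dots,p_m$ be the variables of $\varphi$. We may assume that each clause has three distinct literals. Let $\Phi$ be the family of its clauses, viewed as sets of literals, together with all tautological clauses $\{p_j,\neg p_j\}$. Put $r=(3m)^{\lceil1/\varepsilon\rceil}$.

The names of the conditionals are the elements of
$$L=\{p_1,\neg p_1,\dots,p_m,\neg p_m\},\qquad Z=\{z_1,\dots,z_m\},\qquad T=\{t_0,\dots,t_r\}.$$
Thus $n=3m+r+1$ and $|T|\ge n-n^\varepsilon$. Write $T_k=\{t_0,\dots,t_{k-1}\}$, with $T_0=\emptyset$. Apply Lemma 1 to the following patterns, where $1\le j\le m$, $0\le k\le r$ and $c\in\Phi$:
$$(L;\emptyset),\qquad(\{z_j\};\{p_j\}),\qquad(\{z_j\};\{\neg p_j\}),\qquad(\emptyset;\{z_j\}),$$
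$$(T;c),\qquad(\{t_k\};Z\cup T_k),\qquad(\emptyset;c\cup\{t_k\}),\qquad(\emptyset;Z\cup\{t_k\}).$$
Their number is polynomial in $n$.

The falsification families of the literals and of the $z_j$ contain $\emptyset$. Their constraints are therefore
$$\eta_\ell>0\quad(\ell\in L),\qquad \eta_{z_j}>\min(\eta_{p_j},\eta_{\neg p_j}).\tag{5}$$
We have $\mathcal V_{t_k}=\Phi\cup\{Z\cup T_k\}$. The family $\mathcal F_{t_k}$ consists of $\Phi$, the set $Z$, and some supersets of $Z$. With
$$G(\eta)=\max\bigl(0,\ \mu_\Phi(\eta)-\eta(Z)\bigr),$$
the constraint of $t_k$ becomes
$$\eta_{t_k}>\min\bigl(\mu_\Phi(\eta),\eta(Z)+\eta(T_k)\bigr)-\min\bigl(\mu_\Phi(\eta),\eta(Z)\bigr)=\min\bigl(G(\eta),\eta(T_k)\bigr).\tag{6}$$
Choosing the impacts in the order $L,Z,t_0,\dots,t_r$ gives a solution, so $\Delta$ is strongly consistent.

(1) Suppose that $\varphi$ is unsatisfiable and that $\eta$ satisfies (5). For each $j$, let $\ell_j\in\{p_j,\neg p_j\}$ be a literal of least impact. The assignment making all $\ell_j$ false falsifies some clause $c$, so $c\subseteq\{\ell_1,\dots,\ell_m\}$. Hence
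$$\mu_\Phi(\eta)\le\eta(c)\le\sum_j\eta_{\ell_j}<\eta(Z),$$
and $G(\eta)=0$. The solutions are thus exactly the vectors that satisfy (5) and $\eta_{t_k}>0$ for all $k$.

Replace every falsification family, and every $\mathcal V_{t_k}$, by $\{\emptyset\}$. This is a strict reduction, for which the triples $\{p_j,\neg p_j,z_j\}$ and the singletons $\{t_k\}$ form a constraint splitting. Intersecting the original families with these subbases gives the same conditions, so the partition is a c-solution cover. The same argument applies to $\{L\cup Z,\,T\}$.

(2) Fix a satisfying assignment and an index $k\in\{1,\dots,r\}$, and put $s=3^k-1$. Define a vector $\eta^k$ as follows.

- False literals have impact $2$, true literals have impact $3m-2+s$, and each $z_j$ has impact $3$.
- For $i<k$, the impact of $t_i$ is $2\cdot3^i$. The impact of $t_k$ is $s$.
- For $l>k$, the impact of $t_l$ is $2+\eta^k(L\cup Z\cup T_l)$, defined recursively.

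Every clause contains a true literal and at least one more literal. Its impact is therefore at least $3m+s$, with equality for the clauses $\{p_j,\neg p_j\}$. Thus
$$G(\eta^k)=s=\eta^k(T_k),$$
and the constraint of $t_k$ fails. All other constraints hold.

Each of the following single changes turns $\eta^k$ into a solution.

- Raise $t_k$ by one.
- Raise some $z_j$ by one. This lowers $G$.
- Lower some literal by one. This lowers $G$ through its tautological clause, and it preserves (5).
- Lower some $t_i$ with $i<k$ by one. This lowers $\eta^k(T_k)$, and the constraint of $t_i$ is preserved because $2\cdot3^i-1>3^i-1=\eta^k(T_i)$.

For $k=r$, these changes cover all conditionals. So $\eta^r$ is critical, and Lemma 2 gives the first assertion.

For the second assertion, take any reduction and one of its constraints violated by $\eta^k$. Each of the above changes repairs this constraint. Since lowering $t_{k-1}$ repairs it, $t_{k-1}$ occurs in its verification family. It is therefore the constraint of some $t_l$ with $l\ge k$.

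If $l>k$, the impact of $t_l$ exceeds that of every subset of a member of $\mathcal V_{t_l}$, so the constraint would hold. Hence $l=k$. Lowering any $t_i$ with $i<k$ also repairs the constraint, so all these $t_i$ are in the scope of $t_k$. As $k$ was arbitrary, any two elements of $T$ are joined by an edge. ∎

The last assertion shows that the obstruction in the satisfiable case is not confined to a few conditionals. The underlying undirected graph of every reduction has treewidth at least $n-n^\varepsilon-1$.

**Corollary 10.** *Let the input be the written-out system $\mathit{CSP}(\Delta)$.*

1. *For each fixed $w\ge3$, deciding whether $w^*(\Delta)\le w$ is coNP-hard. So is deciding whether $\Delta$ has a safe conditional c-solution splitting into two proper subbases.*
2. *Unless P = NP, no polynomial-time spcr yields a proper safe cover for all bases with $w^*(\Delta)\le3<n$.*
3. *Unless NP = coNP, no rewriting system that derives only reductions, and whose derivations can be checked in polynomial time, has polynomial-size derivations yielding a proper safe cover for all these bases.*

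*Proof.* The first claim follows from Proposition 9, after adding unused variables to $\varphi$ so that $n>w$. For the other two, observe that the constructed system has a reduction of width less than $n$ iff $\varphi$ is unsatisfiable, and that width is computable in polynomial time. An spcr as in (2) would decide unsatisfiability. Derivations as in (3) would be polynomial-size certificates for it. ∎

In (3), rules may have any number of premises and may be applied in the most favourable order. The bound on derivation size is automatic for rules that shrink the system, as R1–R6 do.

## 7 Related Work

Constraint splittings and c-solution splittings originate in [1]. Solution-preserving reductions are studied in [16], safe covers in [15], and the conditional splitting notions in [13]. The c-LEG networks of [8] decompose a base over a hypertree on syntactic grounds. These works provide ways of obtaining and using decompositions. We are not aware of earlier lower bounds that hold for all spcrs, or for all rules with a given number of premises. The cycle in Proposition 5 is modelled on the two-element cycle that R6 removes, and its rigidity excludes other rules as well.

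The closest complexity result we know is due to Gottlob [5], who settled conjectures of Dechter and Pearl [4]. He showed that it is NP-hard to decide whether a relation can be decomposed into an equivalent network of $k$-ary constraints, for $k\ge2$ in general and for $k\ge3$ over two-valued domains. There the input is a finite relation. Here the solution set is infinite, the constraints must arise from a belief base, and the hardness separates three variables from all $n$. Lang, Liberatore and Marquis [10] study the analogous distinction between syntactic and semantic independence for propositional formulas.

Some ingredients of our proofs are standard. Admissible orders are a form of Pearl's tolerance ordering [11], and rapidly increasing impacts along such an order give the usual existence proof for c-representations [7]. The swapping argument in Lemma 6 is familiar from antimatroids, and representing a truth value by a pair of literals is customary in hardness proofs.

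## 8 Conclusion and Future Work

We have located the limit of improving conditional constraint splittings through better reductions. For strongly consistent bases without self-fulfilling conditionals, and for written-out constraint systems, the situation is as follows.

| Optimal width | Attainable | Obstruction |
|---|---|---|
| $1$ | R1, R2 and R4 are complete | none |
| $2$ | a polynomial-time spcr is complete | sound steps may need $n-2$ premises to expose any splitting |
| $3$ | no polynomial-time guarantee of any splitting, unless P = NP | coNP-hard to distinguish from width $n$ |

For bases given by formulas, distinguishing width one from width $n$ is already $\Pi_2^p$-hard.

Our lower bounds concern the worst case and leave room for reductions that work well on bases arising in practice. We have not determined the exact complexity of deciding $w^*(\Delta)\le w$ for fixed $w\ge3$. It also remains open whether c-solution covers by pairs can be found in polynomial time from the written-out system. By Example 1, this is a different problem from the one solved in Proposition 8.
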